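\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Min-Plus Products\\with Small Violations of the Monge Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A min-plus product takes near-quadratic time when its right factor violates $\Oh(n)$ adjacent Monge inequalities. We allow any number of inequalities to fail and restrict the size of the failures. Our algorithms are deterministic and compute $A\otimes B$ for $n\times n$ matrices of polynomially bounded integers, with no further assumption on $A$.

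Our first theorem shows that an arbitrary Monge matrix can be added, at polylogarithmic cost, to a right factor with small entries, with monotone rows of bounded range, or with small total absolute mixed difference. If every Monge inequality of $B$, adjacent or not, holds up to an additive error $W\ge1$, the product takes $\tO(Wn^\omega)$ time, even when the row and column orders are unknown. If $B$ is the sum of a Monge matrix and a bounded-difference matrix, it takes $\Oh(n^{(3+\omega)/2+\epsilon})$ time. The method also computes the min-plus convolution of an arbitrary integer sequence with a $W$-near-convex one in $\tO(Wn)$ time.

Our second theorem restricts only the adjacent inequalities. If all but $s$ of them fail by at most $c\ge1$, the product takes $\tO(ns+c^{1/4}n^{(9+\omega)/4})$ time, which is $\Oh(n^{2.843})$ for constant $c$ and $s\le n^{1.84}$. The earlier bound of $\Oh(n^{2.896})$ required every mixed difference to be bounded on both sides. The same improvement holds for Maximum Subarray on integer arrays whose entries are bounded by a constant on one side.
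\end{abstract}

\section{Introduction}

Fast algorithms for structured min-plus products mostly use one of two kinds of hypothesis. Matrix searching requires the mixed differences of the right factor to be nonnegative and allows them to have any size~\cite{SMAWK}. Algorithms based on fast matrix multiplication allow mixed differences of both signs but require entries, row ranges, or local approximation errors to be small~\cite{AGM,BGSV,VX,CDXZ}. Chen~\cite{Chen} extended the first approach to right factors with $s$ negative differences, with running time $\tO(n^2+ns)$. This bound can be cubic after each entry of a Monge matrix changes by at most one. We show that several size hypotheses of the second approach need to be imposed only on the part of the matrix that violates the Monge inequalities.

For rows $k\le k'$ and columns $j\le j'$, define the \emph{mass}
\[
\mu_B(k,k';j,j')=B_{kj'}+B_{k'j}-B_{kj}-B_{k'j'}.
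\]
The matrix $B$ is Monge when all masses are nonnegative. The adjacent mixed difference at cell $(p,q)$ is $\Delta B_{p,q}=\mu_B(p,p+1;q,q+1)$, and its violation is $w_{p,q}=\max\{-\Delta B_{p,q},0\}$. Chen's parameter $s(B)$ counts the nonzero violations. We use the \emph{defect}, the \emph{total violation}, and the total violation \emph{truncated} at $t$:
\[
W(B)=\max_{k\le k',\,j\le j'}\bigl(-\mu_B(k,k';j,j')\bigr),\qquad
V(B)=\sum_{p,q}w_{p,q},\qquad
V_t(B)=\sum_{p,q}\min\{w_{p,q},t\}.
\]
All three vanish on Monge matrices, and none increases when a Monge matrix is added.

\subsection{Main results}

All inputs are polynomially bounded integers, and $\omega$ is a matrix multiplication exponent. Table~\ref{tab:main} lists the running times.

\begin{table}[!htbp]
\centering\small
\caption{Deterministic running times for an arbitrary left factor, with $W,c\ge1$ and any fixed $\epsilon>0$.}
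\label{tab:main}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}X l >{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Right factor} & \textbf{Time} & \textbf{Earlier result}\\
\midrule
Defect at most $W$ in some row and column orders (Cor.~\ref{cor:times}, Thm.~\ref{thm:order}) & $\tO(Wn^\omega)$ & Same time for entries in $[0,W]$~\cite{AGM}\\
Monge plus nondecreasing rows in $[0,W]$ (Cor.~\ref{cor:times}) & $\Oh(W^{1/2}n^{1+\omega/2+\epsilon})$ & Same time without the Monge term~\cite{CDXZ,JPSX}\\
$\Delta B\ge-c$ outside $s$ cells (Cor.~\ref{cor:adjacent}) & $\tO(ns+c^{1/4}n^{(9+\omega)/4})$ & $\tO(c^{1/6}n^{(15+\omega)/6})$ if $|\Delta B|\le c$ at all cells~\cite{VX}\\
Total violation $V$ (Cor.~\ref{cor:adjacent}) & $\tO(n^2+V^{1/4}n^{(7+\omega)/4})$ & $\tO(n^2+nV)$~\cite{Chen}\\
Convolution with a $W$-near-convex sequence (Thm.~\ref{thm:conv}) & $\tO(Wn)$ & Same time if both sequences are $W$-near-convex~\cite{BC}\\
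\bottomrule
\end{tabularx}
\end{table}

\paragraph{Adding a Monge matrix.}
Theorem~\ref{thm:transfer} is a black-box reduction. It transfers any running time $\tO((W+1)^\gamma n^\beta)$ with $\beta\ge2$ from right factors with entries in $[0,W]$ to right factors with defect at most $W$. It also transfers such bounds from monotone matrices with entries in $[0,W]$ to their sums with Monge matrices, and from the hypothesis $\sum|\Delta B_{p,q}|\le W$ to the hypothesis $V(B)\le W$. The Monge summand is not part of the input. The converse implications also hold, so in each case the two classes admit the same bounds of this form (Proposition~\ref{prop:lower}).

\paragraph{Small adjacent violations.}
For every integer $t\ge1$, Theorem~\ref{thm:truncated} computes $A\otimes B$ in time
\[
\tO\bigl(nV_t(B)/t+t^{1/3}n^{2+\omega/3}\bigr).
\]
The first term charges $n$ for a large violation, as Chen's bound does, and charges $nw/t$ for a violation of size $w<t$. Every adjacent inequality may therefore fail by a constant, and $n^{1.84}$ of them may fail by arbitrary amounts, within a running time of $\Oh(n^{2.843})$.

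\paragraph{Subarrays and contiguous partitions.}
Maximum Subarray takes $\Oh(n^{2.843})$ time when the entries are bounded above by a constant, or bounded below by a constant (Theorem~\ref{thm:subarray}). For ordered graphs with an integer convex load and $m$ edges of constant integer reward, the optima for all block counts, or for all rotations of a cyclic order, take $\tO(n^2+m^{1/4}n^{(7+\omega)/4})$ time (Theorem~\ref{thm:partition}). This is faster than $n$ separate sweeps when $m$ is polynomially larger than $n^{1+\omega/3}$. For such graphs it provides the saving across layers and rotations sought in the fourth open problem of~\cite{Chen}.

\subsection{Flat squares and rounded sweeps}

\paragraph{Flat squares.}
Fix a row of $A$, and call $(k,j)$ nearly optimal if $k$ nearly attains the minimum in column $j$. Two nearly optimal pairs in crossing position enclose a rectangle of small mass. When the defect is small, every square inside that rectangle is close to a sum of row and column potentials, and we call it flat. On each antidiagonal of a square grid, at most two squares can thus contain a nearly optimal pair and fail to be flat. A quadtree search covers all optimal pairs by flat squares of total side length $\tO(n)$. Different rows of $A$ select different squares, but there are few dyadic squares, so the rows can be grouped into square matrix products.

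\paragraph{Rounded sweeps.}
Small adjacent violations can add up to a large defect. In that case we round their cumulative sums along a binary tree of rows. This gives a matrix within $\tO(t)$ of $B$ that consists of a Monge matrix and $\tO(n+V_t(B)/t)$ rectangles. Chen's sweep lists the best candidates for each output in the rounded instance. Either a list contains every true minimizer, or all of its members are nearly optimal. Outputs of the second kind share a small set of reference rows, and one polynomial matrix product determines them exactly.

\subsection{Related work}

\paragraph{Monge and near-convex inputs.}
SMAWK~\cite{SMAWK} multiplies an arbitrary matrix by a Monge matrix in $\Oh(n^2)$ time. Deineko and Filonenko showed how to recover hidden orders for an exactly Monge matrix (see~\cite{BKR}). Bringmann and Cassis~\cite{BC} convolve two $W$-near-convex sequences in $\tO(Wn)$ time, and later simplifications and improvements keep the hypothesis on both sequences~\cite{Vaughn,Bui}. Their covering of the relevant pairs by dyadic boxes, counted along diagonals, is the model for Lemma~\ref{lem:cover}. They locate the boxes using convex approximations of both operands. Our test uses only approximate column minima, so it allows an arbitrary left operand and a right operand that is not Toeplitz.

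\paragraph{Algebraic min-plus algorithms.}
Alon, Galil, and Margalit~\cite{AGM} treated small entries, and Bringmann, Grandoni, Saha, and Vassilevska Williams~\cite{BGSV} treated bounded differences. Chi, Duan, Xie, and Zhang~\cite{CDXZ} obtained the exponent $(3+\omega)/2$ for monotone matrices with entries $\Oh(n)$, and Jin, Park, Saha, and Xu~\cite{JPSX} derandomized their algorithm. Vassilevska Williams and Xu~\cite{VX} handle right factors whose blocks are close to low rank. If $|\Delta B|\le c$, blocks of side $b$ are within $cb^2$ of rank two, and their theorem gives $\tO(n^3/b+(cb^2)^{1/4}n^{(9+\omega)/4})$ time. Optimizing $b$ gives the entry in Table~\ref{tab:main}, the best previous bound we know for this class. For unrestricted integer products, work of Alman and Vassilevska Williams and of Saha and Ye gives $\tO(n^{2.9964})$ time (see~\cite[Section~1.3]{Chen}).

Lemma~\ref{lem:many} combines three known ideas. They are the use of reference indices and Fredman's difference trick~\cite{VX,CVX}, modular counting with subtraction of false matches~\cite{CDXZ}, and the deterministic choice of a modulus one prime at a time~\cite{CL,JPSX}.

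\section{Preliminaries}

Indices range over $[0,n-1]$, and $L=\lceil\log_2(n+1)\rceil$. Input integers have absolute value at most $U$, with $U=n^{\Oh(1)}$ for the original instance, and $\tO$ hides powers of $\log(nU)$. We fix $\omega\in[2,3]$ such that integer matrices can be multiplied deterministically in $\tO(n^\omega)$ time. Numerical exponents use $\omega<2.372$~\cite{ADVXXZ}. The bound $9/4$ in the preprint~\cite{OpenAI} would replace $2.843$ by $2.813$.

The min-plus product is $(A\otimes B)_{ij}=\min_k\{A_{ik}+B_{kj}\}$, and a minimizing $k$ is a \emph{witness}. Our algorithms return the product values. Repeating last rows and columns makes an instance square with $n$ a power of two, without changing the original outputs or any of our parameters. A \emph{dyadic square} of side $a$, for a power of two $a$, is a set $[ua,ua+a-1]\times[va,va+a-1]$ with integers $u,v$. Its \emph{antidiagonal} is $u+v$.

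\paragraph{Masses and potentials.}
A mass is the sum of the adjacent differences inside its rectangle. It is therefore additive under horizontal and vertical cuts, and it does not change when potentials $u_k+v_j$ are added to the matrix. The region between two nested rectangles splits into four rectangles, so
\begin{equation}\label{eq:nested}
-W(B)\le\mu_B(Q')\le\mu_B(Q)+4W(B)\qquad\text{for rectangles }Q'\subseteq Q.
\end{equation}
For $Q=[k_0,k_1]\times[j_0,j_1]$, define the normalized block $B^Q_{kj}=\mu_B(k,k_1;j_0,j)$. On $Q$ we have
\begin{equation}\label{eq:normal}
B_{kj}=B_{kj_0}+(B_{k_1j}-B_{k_1j_0})+B^Q_{kj}.
\end{equation}
A row potential can be moved into the left factor and a column potential into the output. Thus $B|_Q$ and $B^Q$ are interchangeable as right factors.

\paragraph{Estimating the defect.}
Let $W_0$ be the maximum of zero and the negated sums of $\Delta B$ over products of two dyadic intervals of cells. There are $\Oh(n^2)$ such sums, and each is determined by four entries. Every interval is a disjoint union of at most $2L$ dyadic intervals, so in $\Oh(n^2)$ time we obtain
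\begin{equation}\label{eq:estimate}
W_0\le W(B)\le4L^2W_0.
\end{equation}

\paragraph{Known algorithms.}
We use the following results.

\begin{fact}[Small entries and monotone rows~\cite{AGM,JPSX}]\label{fact:known}
Let $A$ be an integer matrix and let $B$ have integer entries in $[0,W]$. Then $A\otimes B$ can be computed deterministically in $\tO((W+1)n^\omega)$ time. If the rows of $B$ are nondecreasing, it can be computed deterministically in $\tO((W+1)^{1/2}n^{1+\omega/2+\epsilon})$ time for every fixed $\epsilon>0$.
\end{fact}

No bound on $A$ is needed, because we may subtract the minimum of each row and cap its entries at $W+1$. The second bound is Theorem~1.1 of~\cite{JPSX}, applied with $\log_n(W+1)$ rounded up to a multiple of $\epsilon$. For $W\ge n^2$ the direct algorithm suffices.

\begin{fact}[{The column sweep~\cite[Lemma~3.3, Theorems~3.4 and~3.5]{Chen}}]\label{fact:sweep}
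Let $B'$ be the sum of a Monge matrix with constant-time entry access and $r$ given weighted rectangle indicators. For any vector $x$, a deterministic sweep visits the columns from left to right in $\Oh(nL+rL^3)$ total time. At column $j$, it returns the minimum of $x_k+B'_{kj}$ over any requested interval of rows, with a minimizing row, in $\Oh(L^2)$ time per query. For explicit matrices $A,B$, the product takes $\Oh(n^2L+ns(B)L^3)$ time.
\end{fact}

\section{Matrix products with a Monge summand}

In the next two subsections, $W$ is a known upper bound on $W(B)$. For a fixed vector $x$, write $f(k,j)=x_k+B_{kj}$ and $y_j=\min_kf(k,j)$.

\subsection{Approximate column minima}

\begin{lemma}[Searching with bounded defect]\label{lem:search}
For a dyadic square $Q=K\times J$ of side $a$, one can find in $\Oh(aL)$ time a row $\kappa(j)\in K$ for every $j\in J$ such that $f(\kappa(j),j)\le\min_{k\in K}f(k,j)+WL$.
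\end{lemma}

\begin{proof}
Run the usual divide-and-conquer search for monotone minima. Given a row interval $[k_0,k_1]$ and a column interval, scan the middle column $j^*$ and let $\kappa=\kappa(j^*)$ be its best row in $[k_0,k_1]$. Recurse on the earlier columns with rows $[k_0,\kappa]$ and on the later columns with rows $[\kappa,k_1]$.

For $j<j^*$ and a discarded row $k>\kappa$, the defect bound gives
\[
f(\kappa,j)-f(k,j)\le f(\kappa,j^*)-f(k,j^*)+W\le W.
\]
The same inequalities hold for $j>j^*$ and a discarded row $k<\kappa$. Each restriction of the rows therefore raises a column minimum by at most $W$, and a column undergoes at most $\log_2a\le L$ restrictions before it is scanned. The row intervals at one depth overlap only at their endpoints, so each depth takes $\Oh(a)$ time.
\end{proof}

\subsection{Covering the witnesses by flat squares}

Put $F=4W(L+1)$, and call a square $Q$ \emph{flat} if $\mu_B(Q)\le F$. This can be tested in constant time. By~\eqref{eq:nested}, the normalized block of a flat square has entries in $[-W,F+4W]$.

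\begin{lemma}[Flat cover]\label{lem:cover}
Given $x$ and constant-time access to $B$, one can compute in $\Oh(nL^2)$ time a family of flat dyadic squares that covers every pair $(k,j)$ with $f(k,j)=y_j$ and has at most $8n/a$ members of each side $a$.
\end{lemma}

\begin{proof}
Let $\eta=WL$ and $\sigma(k,j)=f(k,j)-y_j\ge0$. Lemma~\ref{lem:search} on the whole matrix gives values $\tilde y_j\in[y_j,y_j+\eta]$. Say that a dyadic square $Q$ \emph{passes} if Lemma~\ref{lem:search}, applied to $Q$, finds a value at most $\tilde y_j+\eta$ in some column $j$. A square containing a pair with $\sigma=0$ passes, and a square that passes contains a pair with $\sigma\le2\eta$.

Start with the whole matrix. Discard a square that does not pass, output a passing square that is flat, and split every other square into its four quadrants. Squares of side one have mass zero and are flat. The search therefore terminates, and its output covers every pair with $\sigma=0$.

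Consider three passing squares $Q_1,Q_2,Q_3$ of side $a$ on one antidiagonal, listed by increasing rows. Choose $(k_1,j_1)\in Q_1$ and $(k_3,j_3)\in Q_3$ with $\sigma\le2\eta$. Then $k_1<k_3$, $j_3<j_1$, and $Q_2\subseteq[k_1,k_3]\times[j_3,j_1]$. Since $\sigma$ differs from $B$ by potentials and is nonnegative,
\[
\mu_B(k_1,k_3;j_3,j_1)=\sigma(k_1,j_1)+\sigma(k_3,j_3)-\sigma(k_1,j_3)-\sigma(k_3,j_1)\le4\eta.
\]
By~\eqref{eq:nested}, $\mu_B(Q_2)\le4\eta+4W=F$, so $Q_2$ is flat.

Only the first and last passing squares of an antidiagonal can thus be split. There are fewer than $2n/a$ antidiagonals, so fewer than $4n/a$ squares of side $a$ are split. Applying this bound at side $2a$ shows that at most $8n/a$ squares of side $a$ are visited. Each visit takes $\Oh(aL)$ time, and there are $L$ side lengths.
\end{proof}

\begin{theorem}[Reduction to flat squares]\label{thm:flat}
If $W(B)\le W$, then computing $A\otimes B$ reduces deterministically, in $\Oh(n^2L^2)$ time, to at most $9(n/a)^2$ products of $a\times a$ matrices for each power of two $a\le n$. Each right factor is the restriction of $B$ to a flat square.
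\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cover} to every row of $A$. For a square $Q=K\times J$ of side $a$, let $I_Q$ be the set of rows whose cover contains $Q$. Divide $I_Q$ into $\lceil|I_Q|/a\rceil$ groups $I$ of at most $a$ rows, and multiply each $A|_{I\times K}$, padded to a square, by $B|_Q$. For every $(i,j)$, keep the smallest value returned. Each returned value has the form $A_{ik}+B_{kj}$, and the cover includes a witness, so the result is $A\otimes B$.

There are $(n/a)^2$ dyadic squares of side $a$, and their sets $I_Q$ have total size at most $8n^2/a$. Hence $\sum_Q\lceil|I_Q|/a\rceil\le9(n/a)^2$. Preparing these products and merging their results takes $\Oh(n^2)$ time for each $a$.
\end{proof}

\subsection{Transfer of running times}

For an integer $W\ge0$, consider the following three pairs of classes of integer matrices.
\begin{center}\small
\begin{tabular}{@{}cll@{}}
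\toprule
 & \textbf{Base class} $\mathcal S(W)$ & \textbf{Extended class} $\mathcal E(W)$\\
\midrule
(a) & Entries in $[0,W]$ & $W(B)\le W$\\
(b) & Nondecreasing rows, entries in $[0,W]$ & $B=M+N$ with $M$ Monge and $N\in\mathcal S(W)$\\
(c) & $\sum_{p,q}|\Delta B_{p,q}|\le W$ & $V(B)\le W$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Fix $\beta\ge2$, $\gamma\ge0$, and one of the three pairs. Suppose that, for all $n$ and $W$, products with an arbitrary integer left factor and a right factor in $\mathcal S(W)$ take deterministic time $\tO((W+1)^\gamma n^\beta)$. Then the same bound holds for right factors in $\mathcal E(W)$. Neither $W$ nor a decomposition of $B$ has to be supplied.
\end{theorem}

\begin{proof}
In each case we compute an upper bound $\hat W\le4L^2W$ on $W(B)$ and apply Theorem~\ref{thm:flat} with $F=4\hat W(L+1)$. We show that every flat block, after removal of computable potentials, lies in $\mathcal S(F+5\hat W)$. The total time is then
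\[
\Oh(n^2L^2)+\sum_a9(n/a)^2\,\tO\bigl((W+1)^\gamma a^\beta\bigr)=\tO\bigl((W+1)^\gamma n^\beta\bigr),
\]
because $\beta\ge2$.

\textbf{Case (a).} Take $\hat W=4L^2W_0$ from~\eqref{eq:estimate}. For a flat square $Q$, the entries of $B^Q+\hat W$ lie in $[0,F+5\hat W]$.

\textbf{Case (b).} Let $d_{kq}=B_{k,q+1}-B_{kq}$, and define
\[
d^*_{kq}=\min_{k'\le k}d_{k'q},\qquad N^*_{kj}=\sum_{q<j}(d_{kq}-d^*_{kq}),\qquad M^*=B-N^*.
\]
The rows of $N^*$ are nondecreasing and start at zero. The horizontal increments of $M^*$ are the numbers $d^*_{kq}$, which are nonincreasing in $k$, so $M^*$ is Monge. In the promised decomposition $B=M+N$, every $k'\le k$ satisfies
\[
M_{k,q+1}-M_{kq}\le M_{k',q+1}-M_{k'q}\le d_{k'q}.
\]
The increments of $M$ are thus at most those of $M^*$. Consequently the increments of $N^*$ are at most those of $N$, and $\hat W=\max_{k,j}N^*_{kj}$ is at most $W$.

Every mass of $N^*$ is a difference of two numbers in $[0,\hat W]$, so $W(B)\le\hat W$. On a flat square, $\mu_{M^*}(Q)\le F+\hat W$. Since $M^*$ is Monge, $(M^*)^Q$ has nondecreasing rows and entries in $[0,\mu_{M^*}(Q)]$. By~\eqref{eq:normal} applied to $M^*$, the block $B|_Q$ equals $(M^*)^Q+N^*|_Q$ up to potentials, and this matrix lies in $\mathcal S(F+2\hat W)$.

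\textbf{Case (c).} Take $\hat W=V(B)\ge W(B)$. The absolute differences inside a square sum to its mass plus twice its total violation. For a flat square this is at most $F+2\hat W$.
\end{proof}

\begin{corollary}[Bounded and monotone perturbations]\label{cor:times}
For integer matrices $A,B$, the product takes deterministic time $\tO((W(B)+1)n^\omega)$. If $B=M+N$, where $M$ is Monge and $N$ is an integer matrix with nondecreasing rows and entries in $[0,W]$, it takes $\Oh((W+1)^{1/2}n^{1+\omega/2+\epsilon})$ time. If instead $|N_{k,j+1}-N_{kj}|=\Oh(1)$ for all $k,j$, it takes $\Oh(n^{(3+\omega)/2+\epsilon})$ time.
\end{corollary}

\begin{proof}
The first two bounds follow from Fact~\ref{fact:known} and Theorem~\ref{thm:transfer}. If the increments of $N$ have absolute value at most an integer $c$, then $N_{kj}-N_{k0}+cj$ has nondecreasing rows and entries in $[0,2cn]$. The potentials can be absorbed into $M$.
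\end{proof}

\subsection{Unknown row and column orders}

\begin{theorem}[Recovering the orders]\label{thm:order}
Suppose that some permutations of the rows and columns give the integer matrix $B$ defect at most $W$. In $\Oh(n^2)$ time one can find four pairs of orders, one of which gives defect at most $8W$. Hence $A\otimes B$ takes $\tO((W+1)n^\omega)$ time for every integer matrix $A$.
\end{theorem}

\begin{proof}
For rows $k,k'$, let $d(k,k')$ be the maximum minus the minimum of $B_{kj}-B_{k'j}$ over $j$. This is the largest absolute mass on these two rows, and it does not depend on the column order. Choose any row $g$, find a row $h$ maximizing $d(g,h)$, and sort the rows by $d(h,\cdot)$. Do the same for the columns. The four candidates use these two orders and their reversals.

For the analysis, index $B$ by the hidden orders and put $\lambda_k=\mu_B(0,k;0,n-1)$. For $k\le k'$ and $j\le j'$, additivity gives $-W\le\mu_B(k,k';j,j')\le\lambda_{k'}-\lambda_k+2W$. Therefore
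\[
|\lambda_{k'}-\lambda_k|\le d(k,k')\le|\lambda_{k'}-\lambda_k|+2W.
\]
Suppose first that $\lambda_h\le\lambda_g$. The choice of $h$ gives $\lambda_h\le\min_k\lambda_k+2W$, and hence
\[
\lambda_k-\lambda_h\le d(h,k)\le\lambda_k-\lambda_h+6W\qquad\text{for all }k.
\]
If $k$ precedes $k'$ in increasing order of $d(h,\cdot)$, it follows that $\lambda_k\le\lambda_{k'}+6W$. When $\lambda_h>\lambda_g$, the symmetric argument gives this conclusion for the decreasing order.

Take the order for which the conclusion holds. If $k$ precedes $k'$ in it although $k'<k$, then $-W\le\lambda_k-\lambda_{k'}\le6W$, so $d(k,k')\le8W$. One of the two column orders has the corresponding property. In this pair of orders, a mass is at least $-W$ if both its rows and its columns appear in their hidden order, and otherwise it has absolute value at most $8W$.

To multiply, choose the candidate with the smallest estimate $W_0$ in~\eqref{eq:estimate}. Its defect is at most $32L^2W$, so Corollary~\ref{cor:times} applies after the columns of $A$ are permuted accordingly.
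\end{proof}

\section{Matrix products with small adjacent violations}

\subsection{Rounding the violations to rectangles}

\begin{lemma}[Rounding]\label{lem:round}
For an integer $t\ge1$, one can compute in $\Oh(n^2L)$ time an explicit Monge matrix and at most $n+2LV_t(B)/t$ weighted rectangles whose sum $B'$ satisfies $0\le B'_{kj}-B_{kj}\le tL$ for all $k,j$.
\end{lemma}

\begin{proof}
As in~\cite[Lemma~3.1]{Chen}, let $R_{kj}=\sum_{p\ge k,\,q<j}w_{p,q}$. Then $\Delta R_{p,q}=w_{p,q}$, so $M=B+R$ is Monge. For a dyadic row interval $I$ of length at least two, with first half $I^-$ and second half $I^+$, put
\[
g_I(j)=\sum_{p+1\in I^+,\ q<j}w_{p,q}.
\]
The indices greater than $k$ form the disjoint union of the intervals $I^+$ with $k\in I^-$. Hence $R_{kj}=\sum_{I:\,k\in I^-}g_I(j)$, and this sum has at most $L$ terms. Define
\[
B'_{kj}=M_{kj}-\sum_{I:\,k\in I^-}t\lfloor g_I(j)/t\rfloor,
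\]
which satisfies the error bound. Since $g_I(0)=0$, the term for $I$ is a sum of rectangles $I^-\times[q+1,n-1]$, one for each $q$ at which $\lfloor g_I(q+1)/t\rfloor>\lfloor g_I(q)/t\rfloor$.

If $q<q'$ are two such jumps, then $g_I(q'+1)-g_I(q)>t$. The cells with $p+1\in I^+$ and column index in $[q,q']$ therefore have total violation greater than $t$, and so have truncated violation at least $t$. Grouping consecutive jumps into disjoint pairs shows that $I$ has at most $1+2V_I/t$ jumps, where $V_I$ is the truncated violation of all cells with $p+1\in I^+$. There are fewer than $n$ intervals $I$, and each cell contributes to at most $L$ of the numbers $V_I$. This gives the bound on the rectangles. Prefix sums compute $R$ and all $g_I$ in the stated time.
\end{proof}

\subsection{Outputs with many nearly optimal indices}

\begin{lemma}[Exact values from nearly optimal indices]\label{lem:many}
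Let $A,B$ be integer matrices and $C=A\otimes B$. Let $1\le\ell\le n$ and $1\le E\le n^{\Oh(1)}$ be integers. Suppose that for each pair $(i,j)$ in a set $\mathcal P$ we are given $\ell$ distinct indices $h$ with $A_{ih}+B_{hj}\le C_{ij}+E$. Then the values $C_{ij}$ on $\mathcal P$ can be computed deterministically in $\tO(n^2\ell+E(n/\ell)^2n^\omega)$ time.
\end{lemma}

\begin{proof}
Put $\rho=\lceil n/\ell\rceil$. In any collection of the given lists, some index occurs in at least an $\ell/n$ fraction. Greedy selection therefore finds, in $\tO(n^2\ell)$ time, a set $H$ of $\Oh(\rho L)$ indices that meets every list. Assign to each $(i,j)\in\mathcal P$ an index $h(i,j)\in H$ from its list. For $h=h(i,j)$ we have $C_{ij}=A_{ih}+B_{hj}+e$ with an integer $e\in[-E,0]$.

Consider all tuples $(h,k,i,j,e)$ in $H\times[0,n-1]^3\times[-E,0]$, and give each the value
\[
(A_{ik}-A_{ih})+(B_{kj}-B_{hj})-e.
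\]
A tuple is a \emph{false match} for a modulus $m$ if its value is a nonzero multiple of $m$. For fixed $h,k$, we write the value as $a_i+b_j-e$.

\textbf{Choosing the modulus.} Let $P=2\rho\lceil\sqrt{E+1}\,\rceil$. For any $m\le4P^2$, we can count the tuples with value divisible by $m$ in $\tO(|H|n^2)$ time. Indeed, for fixed $h,k$ we sort the residues of the $b_j$. For each $i$, the $E+1$ choices of $e$ then consist of some complete periods and one cyclic interval of residues, which we count by binary search. The number of tuples of value zero does not depend on $m$, so minimizing this count minimizes the number of false matches.

The interval $[P,2P]$ contains $\Omega(P/\log P)$ primes, and at least two. Choose among them the prime $p_1$ with the fewest false matches. Then choose the prime $p_2\ne p_1$ for which $m=p_1p_2$ has the fewest. A nonzero value has $\Oh(\log(nU))$ prime divisors, so averaging at both steps bounds the number of false matches for $m$ by
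\[
\tO\bigl(|H|n^3(E+1)/P^2\bigr)=\tO(n^3/\rho)=\tO(n^2\ell).
\]
The selection takes $\tO(P\rho n^2)=\tO(P^2n^2)$ time, and $E<m\le4P^2$.

\textbf{Listing the false matches.} Fix $h,k$ and store the points $(b_j\bmod m,\ b_j)$ in a two-dimensional range tree. Since $m>E$, at most one $e\in[-E,0]$ is congruent to $a_i+b_j$. The pair $(i,j)$ gives a false match exactly when $b_j$ is congruent to a member of $[-a_i-E,-a_i]$ but lies outside that interval. For each $i$, these indices $j$ are reported by at most four orthogonal range queries. Listing all false matches thus takes $\tO(\rho n^2+n^2\ell)$ time. For $(i,j)\in\mathcal P$, record the number $z_{ij}(e)$ of false matches of the form $(h(i,j),k,i,j,e)$.

\textbf{Counting exact matches.} Multiply the polynomial matrices with entries $Z^{A_{ik}\bmod m}$ and $Z^{B_{kj}\bmod m}$, and reduce modulo $Z^m-1$. This takes $\tO(mn^\omega)$ time. For $(i,j)\in\mathcal P$ and $h=h(i,j)$, the coefficient of $Z^{(A_{ih}+B_{hj}+e)\bmod m}$ in entry $(i,j)$ counts the indices $k$ for which $(h,k,i,j,e)$ has value divisible by $m$. Subtracting $z_{ij}(e)$ leaves the number of $k$ with
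\[
A_{ik}+B_{kj}=A_{ih}+B_{hj}+e.
\]
The smallest $e\in[-E,0]$ with a positive count gives $C_{ij}$. Since $m=\Oh(E\rho^2)$, all steps fit in the stated time.
\end{proof}

\subsection{The exact product}

\begin{theorem}[Products with small truncated violation]\label{thm:truncated}
For integer matrices $A,B$ and every integer $t\ge1$, the product $A\otimes B$ can be computed deterministically in $\tO(nV_t(B)/t+t^{1/3}n^{2+\omega/3})$ time.
\end{theorem}

\begin{proof}
Let $\ell=\lceil(tn^\omega)^{1/3}\rceil$. If $\ell>n$, the direct algorithm meets the bound. Otherwise $t\le n$, and we construct $B'$ by Lemma~\ref{lem:round}.

For every row $i$, run the sweep of Fact~\ref{fact:sweep} on $B'$ with $x_k=A_{ik}$. At each column $j$, list the $\ell$ rows with the smallest values $f'(k)=A_{ik}+B'_{kj}$. To do so, keep disjoint row intervals in a heap ordered by their minima, starting with $[0,n-1]$. Repeatedly remove the best interval, report its minimizing row, and insert the parts on either side of that row. This uses $\Oh(\ell)$ interval queries per output, so all sweeps together take $\tO(nV_t(B)/t+n^2\ell)$ time.

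Fix $(i,j)$, and put $f(k)=A_{ik}+B_{kj}$ and $y'=\min_kf'(k)$. Since $f\le f'\le f+tL$, every true witness $k^*$ satisfies
\[
f(k^*)\le y'\le f'(k^*)\le f(k^*)+tL\le y'+tL.
\]
If the last listed value exceeds $y'+tL$, then $k^*$ is in the list, and evaluating $f$ on the list gives the exact output. Otherwise every listed row $h$ has
\[
f(h)\le f'(h)\le y'+tL\le f(k^*)+2tL.
\]
Lemma~\ref{lem:many} with $E=2tL$ determines all outputs of this second kind in $\tO(n^2\ell+tn^{2+\omega}/\ell^2)$ time. By the choice of $\ell$, both terms are $\tO(t^{1/3}n^{2+\omega/3})$.
\end{proof}

\begin{corollary}[One-sided bounds on adjacent differences]\label{cor:adjacent}
Let $A,B$ be integer matrices.
\begin{enumerate}
\item If $c\ge1$ and $\Delta B_{p,q}\ge-c$ at all but $s$ cells, then $A\otimes B$ takes deterministic time $\tO(ns+c^{1/4}n^{(9+\omega)/4})$.
\item With $V=V(B)$, it takes deterministic time $\tO(n^2+\min\{nV,\ V^{1/4}n^{(7+\omega)/4}\})$.
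\end{enumerate}
\end{corollary}

\begin{proof}
For the first bound, use $V_t(B)\le st+cn^2$ and $t=\lceil c^{3/4}n^{(3-\omega)/4}\rceil$. For the second, the minimum is $nV$ when $V\le n^{1+\omega/3}$, and Fact~\ref{fact:sweep} applies because $s(B)\le V$. For larger $V$, take $t=\lceil V^{3/4}n^{-(3+\omega)/4}\rceil$.
\end{proof}

\section{Applications}

\subsection{Convolution with one near-convex sequence}

A sequence $g$ is \emph{$W$-near-convex} if $\check g\le g\le\check g+W$ for some convex real sequence $\check g$. The least such integer $W$ can be read from the lower convex hull of $g$.

\begin{theorem}[Near-convex kernels]\label{thm:conv}
Let $x,g$ be integer sequences of length $n$, where $g$ is $W$-near-convex and $x$ is arbitrary. Their min-plus convolution can be computed deterministically in $\tO((W+1)n)$ time.
\end{theorem}

\begin{proof}
Extend $g$ and $\check g$ beyond both ends so that they rise by $4U+W+1$ per step away from $[0,n-1]$. The original slopes of $\check g$ have absolute value at most $2U+W$, so its extension is convex. Pad $x$ with entries $3U+1$ to a power-of-two length of at least $2n$. Every new candidate $x_k+g(j-k)$ exceeds $2U$, so the outputs for $0\le j\le2n-2$ are unchanged. The matrix $\check g(j-k)$ is Monge, and hence $B_{kj}=g(j-k)$ has defect at most $2W$. Lemma~\ref{lem:cover} gives flat squares of total side length $\Oh(nL)$ that cover all witnesses.

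Let $Q=K\times J$ be one of these squares, with side $a$ and first column $j_0$. The entries of $B^Q$ lie in a known interval of integer length $G=\Oh(WL)$. By~\eqref{eq:normal}, we may discard every row for which $x_k+B_{kj_0}$ exceeds its minimum over $K$ by more than $G$. In each column of $Q$, the values of the remaining rows then lie in a known interval of length $2G$, so their residues modulo $2G+1$ determine them.

Multiply $\sum_kX^kZ^{x_k}$, taken over the remaining rows, by $\sum_{z\in J-K}X^zZ^{g(z)}$ modulo $Z^{2G+1}-1$. The coefficient of $X^j$ shows which residues occur in column $j$, and therefore gives its minimum in $Q$. After shifting the exponents of $X$, this is a polynomial multiplication of size $\Oh(a(G+1))$. Summing over the squares proves the bound.
\end{proof}

\subsection{Maximum Subarray}

\begin{theorem}[Subarrays with entries bounded on one side]\label{thm:subarray}
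Let $X$ be an $n\times n$ array of polynomially bounded integers, and let $c\ge1$. If all entries are at most $c$, or all entries are at least $-c$, then the largest sum of a nonempty contiguous subarray can be computed deterministically in $\tO(c^{1/4}n^{(9+\omega)/4})$ time.
\end{theorem}

\begin{proof}
We follow the divide-and-conquer approach of Tamaki and Tokuyama~\cite{TT}. Let $S_{ij}=\sum_{p<i,\,q<j}X_{pq}$, so that $\Delta S_{p,q}=-X_{pq}$. For an interval $J$ of column boundaries, put
\[
T^J_{ii'}=\min_{j\in J}\{-S_{ij}+S_{i'j}\}.
\]
This is a min-plus product whose right factor is a block of $S^{\mathsf T}$. If $X\le c$, the adjacent differences of that factor are at least $-c$. If $X\ge-c$, the same holds after reversing the order of $J$. Corollary~\ref{cor:adjacent} therefore computes $T^J$ within the stated bound.

Let $J^-$ and $J^+$ be the boundaries strictly before and strictly after the vertical midline. The best subarray crossing that line has sum $\max_{i<i'}\{-T^{J^-}_{ii'}-T^{J^+}_{i'i}\}$. Transposition handles the horizontal midline, and every remaining subarray lies in one of the four quadrants. Recursion on the quadrants preserves the bound because $(9+\omega)/4>2$.
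\end{proof}

\subsection{Contiguous partitions for all layers and rotations}

For cuts $0\le k<j\le n$, let $C(k,j)$ be the cost of the block $(k,j]$. The cost of a contiguous partition is the sum of its block costs. The total violation of $C$ is taken over the cells whose four entries are defined.

\begin{theorem}[All block counts and all starting cuts]\label{thm:partition}
Let $C$ be an explicit array of polynomially bounded integers with total violation $V$. In deterministic time $\tO(n^2+V^{1/4}n^{(7+\omega)/4})$, one can compute the optimal cost of partitioning $(0,n]$ into exactly $b$ blocks for every $b$. In the same time, one can compute the optimal cost of partitioning every interval $(i,j]$ into any number of blocks.
\end{theorem}

\begin{proof}
The two recurrences are
\[
D_{b,j}=\min_{k<j}\{D_{b-1,k}+C(k,j)\},\qquad D'_{i,j}=\min_{k<j}\{D'_{i,k}+C(k,j)\}\quad(j>i),
\]
with $D_{0,0}=D'_{i,i}=0$ and all other entries initially infinite. We process each table by divide and conquer on its columns, as is standard for a single recurrence~\cite{KPS}. For a column interval, first finish its left half $I^-$, then apply all transitions from $I^-$ to its right half $I^+$, and then finish $I^+$. Each transition $k\to j$ is applied after column $k$ is final and before column $j$ is used.

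For halves of size $a$, the transitions for all rows of the table form $\Oh(n/a)$ square products with right factor $C|_{I^-\times I^+}$. Infinite entries of the left factor can be represented by a sufficiently large polynomially bounded integer. There are $\Oh((n/a)^2)$ products at this size, and each takes $\tO(a^2+V^{1/4}a^{(7+\omega)/4})$ time by Corollary~\ref{cor:adjacent}. Since $(7+\omega)/4\ge2$, the sum over all sizes has the stated bound.
\end{proof}

Consider an ordered graph with nonnegative integer vertex masses and edge rewards. Let the cost of a block be an integer-valued convex function of its total mass, minus the rewards of its internal edges, with all values polynomially bounded. The convex term is Monge, and each edge lowers at most one adjacent difference by its reward~\cite[Lemma~4.3]{Chen}. Thus $V$ is at most the total reward. For unweighted contiguous cluster editing, the load of a block of $x$ vertices is $\binom x2$ and every reward is $2$, so $V\le2m$.

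For a cyclic order, write the vertices twice and replace each edge $\{u,v\}$ with $u<v$ by $\{u,v\}$, $\{v,u+n\}$, and $\{u+n,v+n\}$. A block of at most $n$ consecutive vertices contains exactly one copy of each of its internal edges. The cyclic optimum is therefore $\min_{0\le i<n}D'_{i,i+n}$, and the total reward has only tripled.

\section{Product lower bounds and repeated products}

\begin{proposition}[Converse of the transfer theorem]\label{prop:lower}
For each of the three pairs of classes and fixed $\beta\ge2$, $\gamma\ge0$, a deterministic running time $\tO((W+1)^\gamma n^\beta)$ is achievable on $\mathcal E(W)$ if and only if it is achievable on $\mathcal S(W)$. Moreover, Boolean matrix multiplication reduces in $\Oh(n^2)$ time to one min-plus product whose right factor has defect at most $2$.
\end{proposition}

\begin{proof}
In all three cases $\mathcal S(W)\subseteq\mathcal E(2W)$, which gives the converse of Theorem~\ref{thm:transfer}. For Boolean matrices $X,Y$, put $A_{ik}=1-X_{ik}$ and $B_{kj}=1-Y_{kj}$. Then $W(B)\le2$, and the Boolean product is one exactly where $A\otimes B$ is zero.
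\end{proof}

For constant $W\ge2$, a smaller exponent in the first bound of Corollary~\ref{cor:times} would thus give that exponent for Boolean matrix multiplication.

The number of negative cells can grow from linear to quadratic in one product~\cite[Example~5.5]{Chen}. The defect cannot grow. The proof is the usual closure argument for Monge matrices, and a similar statement holds for near-convex sequences~\cite{BC}.

\begin{proposition}[Closure under products]
We have $W(A\otimes B)\le\max\{W(A),W(B)\}$. Hence, for an integer matrix $B$ and polynomially bounded $K$, the $K$th min-plus power of $B$ takes $\tO((W(B)+1)n^\omega)$ time.
\end{proposition}

\begin{proof}
Let $C=A\otimes B$, let $i\le i'$ and $j\le j'$, and let $k,k'$ be witnesses for $C_{ij'},C_{i'j}$ respectively. If $k\le k'$, then
\[
C_{ij}+C_{i'j'}\le A_{ik}+B_{kj}+A_{i'k'}+B_{k'j'}\le C_{ij'}+C_{i'j}+W(B).
\]
If $k>k'$, then
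\[
C_{ij}+C_{i'j'}\le A_{ik'}+B_{k'j}+A_{i'k}+B_{kj'}\le C_{ij'}+C_{i'j}+W(A).
\]
Repeated squaring and Corollary~\ref{cor:times} give the running time.
\end{proof}

\section{Conclusions and open problems}

For small entries, monotone rows, and small total absolute mixed difference, adding a Monge matrix to an integer right factor preserves polynomial running-time bounds up to polylogarithmic factors. When only the adjacent violations are bounded by a constant, rounding them to rectangles and recovering the exact values gives the exponent $(9+\omega)/4$. The following problems remain open.
\begin{enumerate}
\item \textbf{The exponent for total violation.} A matrix with nondecreasing rows and entries in $[0,n]$ has $V(B)\le n^2$. Its product exponent $(3+\omega)/2$ is smaller than our exponent $(9+\omega)/4$ for all matrices with $V(B)\le n^2$, and we do not know whether this gap is necessary. By Theorem~\ref{thm:transfer}, it suffices to improve the bound in terms of $\sum|\Delta B_{p,q}|$.
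\item \textbf{Real entries.} The reduction to flat squares uses only additions and comparisons of entries, but the algorithms applied afterwards require integers. We have no comparable exact bound for a real Monge matrix with an integer perturbation.
\item \textbf{Unknown orders.} Theorem~\ref{thm:order} recovers suitable orders for the defect. An analogous result for $s(B)$ or $V(B)$ would remove the given orders from the hypotheses of the sweep.
\end{enumerate}

\appendix
\section{Pseudocode}

\paragraph{Product by flat squares (Theorem~\ref{thm:flat}).}
\begin{enumerate}
\item For each row $i$ of $A$, compute approximate minima $\tilde y$ and visit the whole matrix.
\item On visiting a square $Q$, compute its approximate column minima. Discard $Q$ if each exceeds $\tilde y_j+WL$. Otherwise add $i$ to $I_Q$ if $\mu_B(Q)\le4W(L+1)$, and visit the four quadrants if not.
\item For each square $Q$ of side $a$, split $I_Q$ into groups of at most $a$ rows and multiply each group by $B|_Q$ with the algorithm for the base class.
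\item Return the entrywise minimum of the results.
\end{enumerate}

\paragraph{Product by a rounded sweep (Theorem~\ref{thm:truncated}).}
\begin{enumerate}
\item Set $\ell=\lceil(tn^\omega)^{1/3}\rceil$. If $\ell>n$, return the direct product. Otherwise construct $B'$.
\item Sweep $B'$ for each row $i$, listing the $\ell$ best indices at each column $j$.
\item If the listed values for $(i,j)$ span more than $tL$, evaluate the list in $B$. Otherwise add $(i,j)$ to $\mathcal P$.
\item Compute the outputs in $\mathcal P$ by Lemma~\ref{lem:many} with $E=2tL$.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor, and R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2, 1987.
\bibitem{ADVXXZ} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. More asymmetry yields faster matrix multiplication. \emph{SODA}, 2025.
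\bibitem{AGM} N.~Alon, Z.~Galil, and O.~Margalit. On the exponent of the all pairs shortest path problem. \emph{J. Comput. Syst. Sci.} 54, 1997.
\bibitem{BC} K.~Bringmann and A.~Cassis. Faster 0-1-knapsack via near-convex min-plus-convolution. \emph{ESA}, 2023. arXiv:2305.01593.
\bibitem{BGSV} K.~Bringmann, F.~Grandoni, B.~Saha, and V.~Vassilevska Williams. Truly subcubic algorithms for language edit distance and RNA folding via fast bounded-difference min-plus product. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{Bui} H.~D.~Bui. Faster stable numerical polynomial multiplication. arXiv:2610.00387, 2026.
\bibitem{BKR} R.~Burkard, B.~Klinz, and R.~Rudolf. Perspectives of Monge properties in optimization. \emph{Discrete Appl. Math.} 70, 1996.
\bibitem{CL} T.~M.~Chan and M.~Lewenstein. Clustered integer 3SUM via additive combinatorics. \emph{STOC}, 2015.
\bibitem{CVX} T.~M.~Chan, V.~Vassilevska Williams, and Y.~Xu. Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more. \emph{STOC}, 2023.
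\bibitem{Chen} Y.~Chen. Min-plus products and dynamic programming with few violations of the adjacent Monge inequalities. arXiv:2611.34733, 2026.
\bibitem{CDXZ} S.~Chi, R.~Duan, T.~Xie, and T.~Zhang. Faster min-plus product for monotone instances. \emph{STOC}, 2022. arXiv:2204.04500.
\bibitem{JPSX} C.~Jin, J.~Park, B.~Saha, and Y.~Xu. Deterministic monotone min-plus product and convolution. arXiv:2605.07150, 2026.
\bibitem{KPS} M.~K\"unnemann, R.~Paturi, and S.~Schneider. On the fine-grained complexity of one-dimensional dynamic programming. \emph{ICALP}, 2017. arXiv:1703.00941.
\bibitem{OpenAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{TT} H.~Tamaki and T.~Tokuyama. Algorithms for the maximum subarray problem based on matrix multiplication. \emph{SODA}, 1998.
\bibitem{VX} V.~Vassilevska Williams and Y.~Xu. Truly subcubic min-plus product for less structured matrices, with applications. \emph{SODA}, 2020. arXiv:1910.04911.
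\bibitem{Vaughn} T.~Vaughn. Simpler algorithms for knapsack, subset sum, and min-plus convolution. arXiv:2609.37449, 2026.
\end{thebibliography}

\end{document}
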